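# Tight bounds on the stability of the ex-ante kernel and bargaining sets of convex Bel coalitional games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grabisch and Lorenzini proved that the ex-ante core of a convex Bel coalitional game coincides with its ex-ante strong bargaining set when the common prior is a probability distribution. We determine how far this result survives under ambiguity. Fix a common belief function that is not a probability distribution. Consider games with $n\ge5$ agents that are convex under every probability compatible with it, and let $\delta$ be the largest gap between the upper and lower expected worth of a coalition. We find the worst-case ratio between the largest excess of a solution and $\delta$. It is $0$ for the prenucleolus, $\Theta(\log n)$ for the Pareto optimal kernel, $\Theta(n)$ for the Davis–Maschler bargaining set, $\Theta(2^n)$ for the strong bargaining set, and infinite for the bargaining set à la Mas-Colell. Only the constants for the kernel depend on the prior. Under total ignorance on $d$ states, $2\le d\le n$, the ratio for the kernel is $\Theta(d\log(2n/d))$. All lower bounds hold for games that are convex in every state.

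## 1 Introduction

Convex games are those on which the main solution concepts of cooperative game theory agree. By a theorem of Maschler, Peleg and Shapley [15], their Davis–Maschler bargaining set is the core, and their kernel is a single point of the core. When the worths of the coalitions are uncertain, one would like to know how much of this agreement remains.

Grabisch and Lorenzini [10] study this question for Bel coalitional games. These extend the Bayesian coalitional games of Ieong and Shoham [11] by allowing priors that are belief functions (see [9] for a survey). They define the ex-ante prenucleolus, kernel and bargaining set, and relate them by inclusion. They also introduce a *strong* bargaining set, in which a counterblocking coalition may not be a subset of the blocking one. They show that it equals the ex-ante core if the game is ex-ante convex and the common prior is a probability distribution, and they ask whether a weaker notion would suffice.

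Our starting point is that ex-ante convexity leaves no room for ambiguity: it forces the upper and lower expected worth of each coalition to be equal. We keep convexity under each probability compatible with the common prior, and allow these two expectations to differ by $\delta$. We then ask how large the excess of a coalition can be at a solution. For every prior that is not a probability distribution and every $n\ge5$, the answer is as follows.

| Ex-ante solution concept | Worst-case ratio of excess to $\delta$ |
|---|---|
| prenucleolus | $0$ |
| kernel (Pareto optimal contracts) | $\Theta(\log n)$, constants depending on the prior |
| Davis–Maschler bargaining set | between $n/180$ and $n-1$ |
| strong bargaining set | between $2^{n-6}$ and $2^{n-1}-1$ |
| bargaining set à la Mas-Colell | $\infty$ |

When $\delta=0$, all five sets lie in the core, so the strengthening of [10] is not needed for exact coincidence. Its effect is to make the coincidence stable, with an exponential loss that cannot be avoided. The result on the kernel, which is the hardest, limits all further strengthenings: any solution concept containing the kernel loses a factor of order at least $\log n$.

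It is known that coincidence can fail for a minimum of additive games. Maschler [14] gave a five-player example, and Apartsin and Holzman [2] studied such glove markets in general. We use small glove markets as building blocks. The case $\delta=0$ is essentially classical (see Dutta et al. [7] and Izquierdo and Rafels [12]). A contrast between bargaining sets in another regime, that of large economies, was found by Anderson, Trockel and Zhou [1]. We know of no earlier bounds in terms of the ambiguity or of the distance to convexity.

Section 2 collects the tools we need. Section 3 presents the model and states the main theorems. Section 4 treats the bargaining sets, Section 5 treats the kernel, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Dempster-Shafer theory

Let $\Omega$ be a set of $d$ states and $\nu$ a belief function on $\Omega$, with plausibility function $\overline\nu(Z)=1-\nu(\Omega\setminus Z)$. The probabilities $p\ge\nu$ form a polytope $\mathcal P$, and we write $\kappa$ for its number of vertices. The Choquet integrals satisfy [16]
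$$\mathbb C_\nu(X)=\min_{p\in\mathcal P}\mathbb E_p(X),\qquad \mathbb C_{\overline\nu}(X)=\max_{p\in\mathcal P}\mathbb E_p(X).$$
In particular, $\mathbb C_\nu$ is monotone, superadditive and translation invariant. Total ignorance is described by the *vacuous* belief function, for which $\mathcal P$ contains all probabilities and $\kappa=d$.

**Lemma 1.** *If $\nu$ is not a probability distribution, there are $\xi\in\mathbb R^\Omega$ and an integer $K\ge2$ with $|\xi|\le K$ such that $\mathbb C_\nu(t\xi)=-|t|$ and $\mathbb C_{\overline\nu}(t\xi)=|t|$ for all $t\in\mathbb R$. For the vacuous belief function one can take $K=2$.*

*Proof.* Choose an event $Z$ with $\alpha:=\nu(Z)<\overline\nu(Z)=:\beta$. Put $\xi=(2\cdot\mathbf 1_Z-\alpha-\beta)/(\beta-\alpha)$ and $K=\lceil2/(\beta-\alpha)\rceil$. Then $\mathbb E_p(\xi)$ ranges over $[-1,1]$ as $p$ ranges over $\mathcal P$. ∎

### 2.2 Coalitional games

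Let $N=\{1,\dots,n\}$, and write $z(S)=\sum_{i\in S}z_i$ for $z\in\mathbb R^N$. A game is a function $w:2^N\to\mathbb R$ with $w(\emptyset)=0$. It is *convex* if it is supermodular. Its core is
$$C(w)=\{z: z(N)=w(N),\ z(S)\ge w(S)\text{ for all }S\},$$
which is nonempty when $w$ is convex. The next lemma is due to Fujishige [8]; see also Dutta and Ray [6].

**Lemma 2.** *If $w$ is convex, there is $z\in C(w)$ such that $z(S)=w(S)$ for every set of the form $S=\{i:z_i>t\}$.*

*Proof.* Take the point of $C(w)$ of least Euclidean norm. If $z_i>z_j$, some tight coalition $T_{ij}$ contains $i$ but not $j$, since otherwise a small transfer from $i$ to $j$ would reduce the norm. By convexity, tight coalitions are closed under union and intersection. Finally, $S=\bigcup_{i\in S}\bigcap_{j\notin S}T_{ij}$ when $S\ne\emptyset,N$. ∎

For a game $\varphi$ and a nonnegative integer vector $u$, let $\widehat\varphi(u)=\sum_{s\ge1}\varphi(\{i:u_i\ge s\})$. If $\varphi$ is submodular, then [13]
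$$\widehat\varphi(u+u')\le\widehat\varphi(u)+\widehat\varphi(u').\tag{1}$$

We say that a family of coalitions *separates* $N$ if, for all $i\ne j$, one of its members contains $i$ but not $j$.

## 3 Bel coalitional games

### 3.1 Contracts and solution concepts

A Bel coalitional game with common prior $\nu$ is a family $(v_\omega)_{\omega\in\Omega}$ of games on $N$. An $S$-contract is a map $\mathbf c:\Omega\to\mathbb R^S$. It is *feasible* if $\sum_{i\in S}\mathbf c_i(\omega)\le v_\omega(S)$ in every state, and *efficient* if equality holds in every state. It gives agent $i$ the utility $\mathbb C_\nu(\mathbf c_i)$. The *expected game* is $V(S)=\mathbb C_\nu(v_\omega(S))$. The following observation is implicit in the proofs of [10].

**Lemma 3.** *Let $S\neq\emptyset$. A vector $x\in\mathbb R^S$ is the utility vector of a feasible $S$-contract if and only if $x(S)\le V(S)$. If $x(S)=V(S)$, the contract can be chosen efficient.*

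*Proof.* Necessity follows from superadditivity and monotonicity of $\mathbb C_\nu$. For sufficiency, take $\mathbf c_i(\omega)=x_i+(v_\omega(S)-V(S))/|S|$. ∎

Consider a feasible grand contract (an $N$-contract) with utility vector $x$. Its excesses and its largest excess are
$$e(S)=V(S)-x(S),\qquad e^*=\max_{S\subseteq N}e(S)\ge0 .$$
The contract is *Pareto optimal* if $e(N)=0$, and *individually rational* if $e(\{i\})\le0$ for all $i$.

By Lemma 3, the ex-ante blocking of [10] is described by an *objection* $(S,y)$. Here $S\ne\emptyset$, the vector $y\in\mathbb R^N$ of utility gains is positive on $S$ and zero elsewhere, and $y(S)\le e(S)$. Again by Lemma 3, a coalition $T$ *counterblocks* this objection in the sense of [10] exactly when $e(T)>y(T)$. The solution concepts therefore take the following form.

**Definition 1.** A feasible grand contract belongs to

- the *ex-ante core* if there is no objection, that is, if $e^*=0$;
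- the *ex-ante prenucleolus* if it is efficient and its decreasingly ordered vector of excesses is lexicographically minimal among efficient contracts;
- the *ex-ante kernel* if it is Pareto optimal and $\max_{S\ni i,\,S\not\ni j}e(S)=\max_{S\ni j,\,S\not\ni i}e(S)$ for all $i\ne j$;
- the *ex-ante bargaining set* if every objection is counterblocked;
- the *ex-ante strong bargaining set* if every objection $(S,y)$ is counterblocked by some $T\not\subseteq S$;
- the *ex-ante Davis–Maschler bargaining set* if it is Pareto optimal and individually rational and, for every objection $(S,y)$, every $i\in S$ and every $j\notin S$, some $T$ with $j\in T$ and $i\notin T$ satisfies $e(T)\ge y(T)$.

We depart from [10] in two ways. First, the last item is added: it transcribes the classical notion [4], to which [10] compares the strong bargaining set. Second, we require Pareto optimality in the kernel, as in the classical definition [3]. Without it no bound is possible, since paying $-1$ to every agent of the zero game would be in the kernel. Contracts in the strong bargaining set are automatically Pareto optimal, because an objection by $N$ cannot be counterblocked by any $T\not\subseteq N$.

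### 3.2 Convexity and ambiguity

Write $\overline V(S)=\mathbb C_{\overline\nu}(v_\omega(S))$. In [10], a game is called *ex-ante convex* if $\overline V(S)+\overline V(T)\le V(S\cup T)+V(S\cap T)$ for all $S,T$.

**Definition 2.** The *ambiguity* of a game is $\delta=\max_S(\overline V(S)-V(S))$. The game is *priorwise convex* if $S\mapsto\mathbb E_p(v_\omega(S))$ is convex for every $p\in\mathcal P$. It is *statewise convex* if every $v_\omega$ is convex.

Statewise convexity implies priorwise convexity. Moreover, *a game is ex-ante convex if and only if it is priorwise convex and $\delta=0$*. Indeed, taking $S=T$ in the definition of ex-ante convexity gives $\delta=0$, and when $\delta=0$ all the games $\mathbb E_p(v_\omega)$ are equal to $V$.

**Definition 3.** The *amplification* $A(n,\nu)$ of a solution concept is the supremum of $e^*/\delta$ over all priorwise convex games with $n$ agents, common prior $\nu$ and $\delta>0$, and all contracts in the solution.

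We use the subscripts $\mathrm{nuc}$, $\mathrm{ker}$, $\mathrm{DM}$, $\mathrm{SB}$ and $\mathrm B$ for the prenucleolus, the kernel, and the Davis–Maschler, strong and ordinary bargaining sets.

**Theorem 4.** *Let $\nu$ be a belief function that is not a probability distribution. There are constants $c_\nu,C_\nu>0$ such that, for all $n\ge5$:*

1. $A_{\rm nuc}(n,\nu)=0$;
2. $c_\nu\ln n\le A_{\rm ker}(n,\nu)\le C_\nu\ln n$;
3. $n/180\le A_{\rm DM}(n,\nu)\le n-1$;
4. $2^{n-6}\le A_{\rm SB}(n,\nu)\le2^{n-1}-1$;
5. $A_{\rm B}(n,\nu)=\infty$.

**Theorem 5.** *Let $\nu$ be vacuous on $d\ge2$ states, let $n\ge5$, and put $d'=\min(d,n)$. Then $A_{\rm ker}(n,\nu)=\Theta\big(d'\ln(2n/d')\big)$, with absolute constants.*

All lower bounds are obtained with statewise convex games and with Pareto optimal, individually rational contracts. By scaling, $\delta$ can be taken arbitrarily small.

Item 1 of Theorem 4 is immediate. Choose $p\in\mathcal P$ with $\mathbb E_p(v_\omega(N))=V(N)$. A core element of the convex game $\mathbb E_p(v_\omega)$ belongs to $C(V)$. By Lemma 3 it gives an efficient contract with $e^*=0$, so $e^*=0$ on the prenucleolus. The other statements are proved in Sections 4 and 5, with the help of the next two lemmas.

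**Lemma 6.** *Suppose that $\nu$ is not a probability distribution. For any convex game $w$ and additive games $a,a'$, there is a statewise convex game with $V=w+\min(a,a')$ and $\delta=\max_S|a(S)-a'(S)|$.*

*Proof.* Take $v_\omega=w+\frac12(a+a')+\frac12\xi(\omega)(a-a')$, with $\xi$ as in Lemma 1. ∎

**Lemma 7.** *In a priorwise convex game, suppose that $e(N)=0$ and that the coalitions of excess $e^*$ separate $N$. Then the contract is individually rational, and it belongs to the kernel and to the Davis–Maschler bargaining set.*

*Proof.* All the maxima in the definition of the kernel equal $e^*$. The game $e$ is superadditive, being a minimum of convex games. Hence an agent $i$ with $e(\{i\})>0$ would belong to every coalition of excess $e^*$, contrary to separation. Finally, given an objection $(S,y)$, a coalition $T$ of excess $e^*$ containing $j$ but not $i$ satisfies $e(T)\ge e(S)\ge y(T)$. ∎

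**Example 1** (Maschler's market [14], rescaled). Let $n\ge5$ and let $\nu$ not be a probability distribution. Lemma 6 gives a game with
$$V(S)=\min\big(|S\cap\{1,2,3\}|,\ 2|S\cap\{4,5\}|\big),\qquad\delta=4 .$$
Let $x_4=x_5=3/2$ and $x_i=0$ otherwise. The largest excess is $1/2$. It is attained by the coalitions containing at least two of the agents $1,2,3$ and exactly one of $4,5$, and these separate $N$. Hence $A_{\rm ker}$ and $A_{\rm DM}$ are at least $1/8$. ⋄

## 4 The ex-ante bargaining sets

We first show that no strengthening is needed in the absence of ambiguity.

**Proposition 8.** *For an ex-ante convex game, whose common prior may be any belief function, the ex-ante bargaining set, strong bargaining set and core coincide.*

*Proof.* The core is contained in the strong bargaining set, which is contained in the bargaining set. Suppose that $e^*>0$. The game $e$ is convex, so Lemma 2 gives $z\in C(e)$. The set $S=\{i:z_i>0\}$ is nonempty and $z(S)=e(S)$. Thus the positive part $z^+$ of $z$ defines an objection $(S,z^+)$. It is not counterblocked, since $e(T)\le z(T)\le z^+(T)$ for all $T$. ∎

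### 4.1 Upper bounds

**Proposition 9.** *In a priorwise convex game, $e^*\le(n-1)\delta$ on the Davis–Maschler bargaining set, and $e^*\le(2^{n-1}-1)\delta$ on the strong bargaining set.*

*Proof.* In both cases $e(N)=0$, and we may assume $e^*>0$. Choose $p\in\mathcal P$ with $\mathbb E_p(v_\omega(N))=V(N)$, and put $w(S)=\mathbb E_p(v_\omega(S))-x(S)$. Then $w$ is convex, $w(N)=0$, and $w-\delta\le e\le w$.

Take $z\in C(w)$ as in Lemma 2 and let $M=z^+(N)$, so that $0<e^*\le M$. Let $a_1\le\dots\le a_k$ be the absolute values of the negative coordinates of $z$. Then $k\le n-1$ and $a_1+\dots+a_k=M$.

Suppose that $0<a\le M$ and that $S=\{i:z_i>t\}$, with $t\le0$, satisfies
$$z(S)-\delta>M-a.\tag{2}$$
Then $e(S)\ge w(S)-\delta>M-a$. For small $\varepsilon>0$, the gains $y_i=(1-a/M)z_i^++\varepsilon$, $i\in S$, therefore define an objection. If $T$ contains an agent $j$ with $z_j\le-a$, then
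$$e(T)\le z(T)\le z^+(T)-a<y(T).\tag{3}$$
To see the last inequality, note that $z^+(T)-a\le(1-a/M)z^+(T)<y(T)$ if $T$ meets $S$, while $z^+(T)=y(T)=0$ otherwise.

*Davis–Maschler bargaining set.* If $a_k>\delta$, then (2) holds with $t=0$ and $a=a_k$. By (3), an agent $j$ with $z_j=-a_k$ has no answer to the objection. Hence $a_k\le\delta$, and $M\le(n-1)\delta$.

*Strong bargaining set.* If $a_l>\delta+a_1+\dots+a_{l-1}$ for some $l$, then (2) holds with $t=-a_l$ and $a=a_l$. Every $T\not\subseteq S$ contains an agent with $z_j\le-a_l$, so by (3) it does not counterblock. Hence $a_l\le\delta+a_1+\dots+a_{l-1}$ for all $l$. By induction $a_l\le2^{l-1}\delta$, and $M\le(2^{n-1}-1)\delta$. ∎

### 4.2 Lower bounds

Here $\nu$ is not a probability distribution and $n\ge5$. The games are obtained from Lemma 6 and the contracts from Lemma 3.

**Proposition 10.** $A_{\rm SB}(n,\nu)\ge2^{n-6}$ *and* $A_{\rm B}(n,\nu)=\infty$.

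*Proof.* Let the agents be $1,2,3,4$ and $j_1,\dots,j_k$, where $k=n-4$. For $\lambda>0$, put $\Lambda=\lambda(2^k-1)$ and
$$V(S)=2\min\big(|S\cap\{1\}|,|S\cap\{2,3\}|\big)+\Lambda\,\mathbf 1[\{1,4\}\subseteq S].$$
Then $\delta=4$. Let $x_1=x_4=0$, $x_2=x_3=1$ and $x_{j_l}=\lambda2^{l-1}$. This contract is Pareto optimal and individually rational. Its largest excess is $1+\Lambda$, attained only by $\{1,2,4\}$ and $\{1,3,4\}$. Consider an objection $(S,y)$.

1. Suppose that $S$ omits $2$ or $3$, say $3$, and take $T=\{1,3,4\}\not\subseteq S$. We have $y(T)\le y(S)\le e(S)\le e(T)$. The first inequality is strict if $S=\{1,2,4\}$, and the last one is strict otherwise. So $T$ counterblocks.

2. Suppose that $2,3\in S$. Then $e(S)\le\Lambda-x(S\cap\{j_1,\dots,j_k\})$, so $\{1,2,4\}$ counterblocks.

The contract is therefore in the bargaining set for every $\lambda$, which gives $A_{\rm B}=\infty$.

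Now let $\lambda<1$ and return to case 2. Since $e(S)>0$, the coalition $S$ omits some $j_l$. Take the least such $l$, and let $T=\{1,2,4,j_l\}\not\subseteq S$. Then
$$y(T)\le e(S)\le\Lambda-\lambda(2^{l-1}-1)<1+\Lambda-\lambda2^{l-1}=e(T).$$
So the contract is in the strong bargaining set. As $\lambda\to1$, the ratio $e^*/\delta$ tends to $2^k/4=2^{n-6}$. ∎

**Proposition 11.** $A_{\rm DM}(n,\nu)\ge n/180$.

*Proof.* For $n\le8$ this follows from Example 1. Otherwise let $k=\lfloor(n-9)/3\rfloor$. Take a set $X$ of six agents, a set $Y$ of three agents, $k$ disjoint pairs, a set $Z$ of $k$ agents, and at most two further agents. Let
$$V(S)=\min(5|S\cap X|,\,20|S\cap Y|)+\#\{\text{pairs contained in }S\},$$
so that $\delta=60$. Give utility $10$ to each agent of $Y$, $1$ to each agent of $Z$, and $0$ to all others. This is Pareto optimal and individually rational, and $e^*=10+k$. Hence $e^*/\delta\ge n/180$.

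Consider an objection $(S,y)$ with $i\in S$ and $j\notin S$, and note that $y(N)\le10+k$. If $x_j=0$, then $T=\{j\}$ is an answer. Otherwise $j\in Y\cup Z$. Let $T_0$ consist of

- the agent $j$;
- the four agents of $X\setminus\{i\}$ with the smallest gains;
- if $j\in Z$, the agent of $Y\setminus\{i\}$ with the smallest gain.

Since $y_j=0$, we have $e(T_0)\ge9$ and $y(T_0)\le\frac45y(X\cup Y)$. If $y(X\cup Y)\le10$, then $T_0$ is an answer. Otherwise, let $T$ be the union of $T_0$ and all pairs not containing $i$. Then
$$e(T)\ge8+k\ge y(N)-\tfrac15y(X\cup Y)\ge y(T),$$
so $T$ is an answer. ∎

Propositions 9–11 prove items 3–5 of Theorem 4.

## 5 The ex-ante kernel

### 5.1 Upper bound

At a kernel contract with $e^*>0$, the coalitions of largest excess cover $N$. Forming their union one coalition at a time may lose $\delta$ at each step. We do better by ordering the agents according to how often they are covered.

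**Proposition 12.** *In a priorwise convex game, every contract in the ex-ante kernel satisfies*
$$e^*\le2\kappa'\big(1+\ln(2n/\kappa')\big)\,\delta,\qquad\text{where }\kappa'=\min(\kappa,n).$$

*Proof.* Assume $e^*>0$. Let $p_1,\dots,p_\kappa$ be the vertices of $\mathcal P$, and define
$$f_k(S)=e^*+x(S)-\mathbb E_{p_k}(v_\omega(S)).$$
These functions are submodular, they satisfy $|f_k-f_l|\le\delta$, and $\max_kf_k=e^*-e\ge0$. Since $e(N)=0$, we may number them so that $f_1(N)=e^*$.

Take a coalition of excess $e^*$ and an agent $i$ in it. The kernel condition for $i$ and $j$ shows that every $j$ outside this coalition also lies in a coalition of excess $e^*$. So we can choose $S_1,\dots,S_n$ with $j\in S_j$ and $f_k(S_j)\le0$ for all $j,k$.

Let $N_t$ be the set of agents lying in at least $t$ of the $S_j$, and put
$$\Phi_t=\frac1t\sum_{s=1}^tf_1(N_s).$$
Then $\Phi_1=f_1(N)=e^*$. Applying (1) to $f_1-f_1(\emptyset)$ gives $n\Phi_n\le\sum_jf_1(S_j)\le0$.

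Fix $t<n$. For $W\subseteq N\setminus N_{t+1}$, let $\varphi_k(W)=f_k(W\cup N_{t+1})-f_k(N_{t+1})$. These are submodular games with $|\varphi_k-\varphi_1|\le2\delta$. For each $j$, choose an index $k(j)$ with $f_{k(j)}(S_j\cap N_{t+1})\ge0$. For $k=k(j)$, submodularity gives
$$\varphi_k(S_j\setminus N_{t+1})\le f_k(S_j)-f_k(S_j\cap N_{t+1})\le0 .$$
Let $u^k$ be the sum of the indicator vectors of the sets $S_j\setminus N_{t+1}$ with $k(j)=k$. By (1), $\widehat\varphi_k(u^k)\le0$, and hence $\widehat\varphi_1(u^k)\le2\delta\|u^k\|_\infty$.

Now $\|u^k\|_\infty$ is at most $t$, and also at most the number of $j$ with $k(j)=k$. Applying (1) once more,
$$t(t+1)(\Phi_t-\Phi_{t+1})=\sum_{s=1}^t\big(f_1(N_s)-f_1(N_{t+1})\big)=\widehat\varphi_1\Big(\sum_ku^k\Big)\le2\delta\min(\kappa't,n).$$
Summing over $t$ and writing $\tau=\lfloor n/\kappa'\rfloor$, we obtain
$$e^*\le\Phi_1-\Phi_n\le2\delta\Big(\sum_{t\le\tau}\frac{\kappa'}{t+1}+\sum_{t>\tau}\frac n{t(t+1)}\Big)\le2\delta\kappa'\big(\ln(\tau+1)+1\big).$$
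Since $\tau+1\le2n/\kappa'$, the result follows. ∎

This proves the upper bounds in item 2 of Theorem 4 and in Theorem 5.

### 5.2 A construction on trees

For the lower bounds it is more convenient to build submodular functions first.

**Lemma 13.** *Let $(f_\omega)_{\omega\in\Omega}$ be submodular functions on $2^N$, with $|N|\ge2$. Put $F(S)=\mathbb C_{\overline\nu}(f_\omega(S))$. Suppose that*

1. *$F\ge0$, and the zeros of $F$ separate $N$;*
2. *$f_\omega(\emptyset)\ge E$ and $f_\omega(N)\ge E$ for all $\omega$, where $E>0$;*
3. *$F(S)-\mathbb C_\nu(f_\omega(S))\le\Delta$ for all $S$.*

*Then $A_{\rm ker}(n,\nu)\ge E/\Delta$ for all $n\ge|N|$.*

*Proof.* Adding agents on which the $f_\omega$ do not depend preserves the hypotheses, so assume $n=|N|$. Put $v_\omega(S)=E-f_\omega(S)$ for $S\ne\emptyset,N$, and $v_\omega(\emptyset)=v_\omega(N)=0$. This game is obtained from a supermodular function by raising its values at $\emptyset$ and $N$, so it is convex.

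The zero contract has $e(N)=0$, and $e(S)=E-F(S)$ for $S\ne\emptyset,N$. Thus $e^*=E$, and the contract is in the kernel by Lemma 7. Finally $\delta\le\Delta$, and $\delta>0$ by Proposition 12. ∎

We shall place the agents on a tree. Each level will add about the same amount to $E$, whereas the contributions of the levels to $\Delta$ will alternate in sign. Every node carries many agents, so that deleting one of them has a very small effect. This will give separation.

Fix integers $K\ge2$ and $L\ge1$, and a weight $\theta\in\{2,3\}$. Put $b=10K$ and $U=b^L$. For $1\le k\le L$, define
$$u_k=40\,\theta\,b^{L-k},\qquad r_k=\sum_{j=k}^L(-1)^{j-k}u_j,\qquad\mu_k=K\sum_{j=k}^Lu_j-r_k .$$
Then $(1-1/b)u_k\le r_k\le u_k$ and $\mu_k\ge0$. Moreover,
$$Ku_k-\mu_k=r_k-K\sum_{j>k}u_j\ge u_k\Big(1-\frac1b-\frac K{b-1}\Big)\ge\frac{u_k}2.\tag{4}$$

The *nodes* are the words $a$ of length $|a|\in\{1,\dots,L\}$ over an alphabet of $b$ letters. Node $a$ carries $r_{|a|}$ agents of its own, so there are at most $40\theta LU$ agents. A *branch* is the set of all agents carried by the nonempty prefixes of a word of length $L$.

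For a set $W$ of agents, let $q_a$ be the fraction of the agents of $a$ that lie in $W$. Let $Q_a$ be the product of $q_{a'}$ over the nonempty prefixes $a'$ of $a$, including $a$ itself. Writing $u_a=u_{|a|}$ and $\mu_a=\mu_{|a|}$, we define
$$G(W)=\sum_a(-1)^{|a|-1}u_aQ_a,\qquad H(W)=\sum_{a:\,q_a>0}\Big(\frac{u_a}{20}+Ku_a(1-Q_a)-\mu_a(1-q_a)\Big).$$

**Lemma 14.**

1. *$H+tG$ is submodular whenever $|t|\le K$.*
2. *$H(W)\ge\sum_{a:\,q_a>0}\big(u_a/20+u_a(1-Q_a)/2\big)\ge0$. Also, $H(\emptyset)=0$, and $H=2\theta LU$ on the set of all agents.*
3. *$0\le G\le40\theta U$.*
4. *On every branch, $H=\sum_ku_k/20$ and $G=r_1$. Deleting one agent from a branch increases $H$ by $1$ and changes $G$ by $\pm1$.*

*Proof.* 1. We have
$$H+tG=\sum_a\psi_a(q_a)-\sum_a\big(K+(-1)^{|a|}t\big)u_aQ_a,$$
where $\psi_a(0)=0$ and $\psi_a(q)=u_a/20+Ku_a-\mu_a(1-q)$ for $q>0$. By (4), $\psi_a$ is concave on $[0,1]$, so $\psi_a(q_a)$ is submodular in $W$. Each $Q_a$ is a nonnegative combination of unanimity games, so it is supermodular.

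2. The inequality follows from $1-q_a\le1-Q_a$ and (4). On the set of all agents, $H=\sum_kb^ku_k/20=2\theta LU$.

3. The level sums $u_k\sum_{|a|=k}Q_a$ are nonincreasing in $k$, and the first one is at most $bu_1$. The function $G$ is their alternating sum.

4. The values on a branch are immediate. Deleting an agent at level $k$ lowers $q_a$ by $1/r_k$ at that level, and lowers $Q_a$ by $1/r_k$ at all levels $j\ge k$ of the branch. So $H$ increases by $(K\sum_{j\ge k}u_j-\mu_k)/r_k=1$, and $G$ changes by $(-1)^k$. ∎

Now take two disjoint trees, one of weight $2$ and one of weight $3$, and let $H$ and $G$ be the sums of their respective functions. A *double branch* is the union of one branch from each tree. Let $H_0$ and $G_0$ be the values of $H$ and $G$ on a double branch. Note that $H_0=10(U-1)/(b-1)\le U-1$.

**Lemma 15.** *For every set $W$ of agents of the two trees and every $\zeta\in\{-1,1\}$,*
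$$H(W)-H_0+|G(W)-G_0+\zeta|\ge1 .$$
*Equality holds for double branches with either sign $\zeta$, and for double branches minus one agent with a suitable sign.*

*Proof.* The equality cases follow from Lemma 14(4). Let $J=\{a:Q_a>0\}$, a set of nodes closed under nonempty prefixes. Let $\sigma_k$ be the number of nodes of $J$ at level $k$, each counted with the weight $2$ or $3$ of its tree. Then $0\le\sigma_{k+1}\le b\sigma_k$. Put $R=\sum_{a\in J}u_a(1-Q_a)$. By Lemma 14(2) and the definition of $G$,
$$H(W)-H_0\ge2\sum_k(\sigma_k-5)b^{L-k}+\frac R2+\frac12\sum_{a\notin J,\ q_a>0}u_a,\tag{5}$$
$$|G(W)-G_0|\ge40\Big|\sum_k(-1)^k(\sigma_k-5)b^{L-k}\Big|-R.\tag{6}$$

1. Suppose that $\sigma_k=5$ for all $k$. Then $J$ has exactly one node at each level of each tree, so its agents form a double branch. If $W$ contains an agent outside this double branch, the last sum in (5) gives $H(W)-H_0\ge1$. Otherwise $W$ is the double branch minus $s$ agents, and $R\ge\sum_{a\in J}u_a(1-q_a)\ge s$. For $s\ge2$, inequality (5) gives $H(W)-H_0\ge1$. The cases $s=0$ and $s=1$ follow from Lemma 14(4).

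2. Otherwise, let $k$ be the least level with $\sigma_k\ne5$, and put $\rho=b^{L-k}\ge1$. Recall that $b\ge20$.

2.a. If $\sigma_k\ge6$, then (5) gives $H(W)-H_0\ge2\rho\big(1-5/(b-1)\big)\ge1$.

2.b. If $\sigma_k\le4$, then (5) gives
$$H(W)-H_0\ge-\frac{10b}{b-1}\rho+\frac R2\ge-11\rho+\frac R2 .$$
Up to sign, the sum in (6) equals $\rho$ times
$$(\sigma_k-5)-\Big(\frac{\sigma_{k+1}}b-\frac{\sigma_{k+2}}{b^2}+\cdots\Big)+5\Big(\frac1b-\frac1{b^2}+\cdots\Big).$$
Both brackets are alternating sums of nonnegative, nonincreasing terms. Hence this expression is at most $-1+5/b\le-3/4$, and $|G(W)-G_0|\ge30\rho-R$. Consequently,
$$H(W)-H_0+\tfrac12|G(W)-G_0+\zeta|\ge-11\rho+\tfrac R2+15\rho-\tfrac R2-\tfrac12\ge1 .\qquad∎$$

### 5.3 Lower bounds

**Proposition 16.** *Suppose that $\nu$ is not a probability distribution, and let $K$ be as in Lemma 1. If $L\ge1$ and $n\ge200L(10K)^L+1$, then*
$$A_{\rm ker}(n,\nu)\ge\frac{4L-1-201K}{402}.$$

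*Proof.* We may assume that the right-hand side is positive. Let $N$ consist of the agents $X$ of the tree of weight $2$, the agents $Y$ of the tree of weight $3$, and one more agent called the *switch*. For $S\subseteq N$, put
$$W(S)=(S\cap X)\cup(Y\setminus S),$$
and let $\zeta(S)$ be $1$ if $S$ contains the switch and $-1$ otherwise. Define
$$h(S)=H(W(S))-H_0-1,\qquad g(S)=G(W(S))-G_0+\zeta(S),\qquad f_\omega=h+\xi(\omega)g .$$

Each $f_\omega$ is a sum of functions of $S\cap X$, of $Y\setminus S$ and of the switch. Complementation preserves submodularity, so $f_\omega$ is submodular by Lemma 14(1). By Lemma 1 we have $F=h+|g|$, which is nonnegative by Lemma 15.

We check that the zeros of $F$ separate $N$. Every agent of a tree lies on one branch and off another, and for double branches the switch is free. This handles two agents in different parts of $N$. For two agents of the same tree, we must place a prescribed one in $W(S)$ and the other outside. Take a double branch through the first, delete the second if it lies on it, and set the switch as in Lemma 15.

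By Lemma 14(3), $|g|\le201U$, so we can take $\Delta=402U$. The set $W(N)$ is the whole first tree, and $W(\emptyset)$ is the whole second tree. Hence $h(N)$ and $h(\emptyset)$ are at least $(4L-1)U$, and we can take $E=(4L-1-201K)U$. Lemma 13 concludes the proof. ∎

For fixed $K$, the largest admissible $L$ is of order $\ln n$. Together with the bound $1/8$ of Example 1, this completes the proof of Theorem 4.

Under total ignorance, several trees can be used, with different states assigned to different trees.

**Proposition 17.** *Let $\nu$ be vacuous on $d$ states, and let $m,L\ge1$ be integers with $d\ge8m$ and $n\ge164\,mL\,20^L$. Then*
$$A_{\rm ker}(n,\nu)\ge\frac{4mL-488}{648}.$$

*Proof.* We may assume $4mL>488$. Take $K=2$. In this proof, $H$ and $G$ refer to a single tree of weight $2$, and $H_0$ and $G_0$ are their values on a branch. The inequality of Lemma 15 holds for this tree alone, as one sees by fixing a branch in the other tree. Put $B=81U$, so that $|G-G_0\pm1|\le B$.

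A *side* consists of $m$ copies of the tree, $m$ *selector* agents and one switch. For a subset $W$ of a side, let $W_l$ be its part in the $l$-th copy. Let $s_1,\dots,s_m,\zeta\in\{-1,1\}$ record which selectors and switch belong to $W$, and put $s_{m+1}=-s_1$. Call $l$ *selected* if $s_l\ne s_{l+1}$. At least one index is always selected. For each $l$, exactly two sign patterns select only $l$, and they are opposite to each other.

For $1\le l\le m$ and $\varepsilon,\varepsilon'\in\{-1,1\}$, define
$$h(W)=\sum_{j=1}^mH(W_j)-H_0-1,$$
$$g_{l,\varepsilon,\varepsilon'}(W)=2\varepsilon\big(G(W_l)-G_0+\zeta\big)+B\big(\varepsilon'(s_l-s_{l+1})-2\big).$$
The functions $h$ and $h+g_{l,\varepsilon,\varepsilon'}$ are submodular by Lemma 14(1), and $-6B\le g_{l,\varepsilon,\varepsilon'}\le2B$. An index that is not selected gives $g_{l,\varepsilon,\varepsilon'}\le0$. Therefore
$$\max_{l,\varepsilon,\varepsilon'}g_{l,\varepsilon,\varepsilon'}(W)=2M(W),\qquad\text{where }M(W)=\max_{l\text{ selected}}|G(W_l)-G_0+\zeta| .$$
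By Lemma 15 and $H\ge0$, we have $h(W)+M(W)\ge0$.

Let $N$ be the union of two sides $X$ and $Y$, so that $|N|\le164\,mLU$. For $S\subseteq N$, write $W=S\cap X$ and $W'=Y\setminus S$. Assign to the states the $8m$ submodular functions
$$h(W)+h(W')+g_{l,\varepsilon,\varepsilon'}(W),\qquad h(W)+h(W')+g_{l,\varepsilon,\varepsilon'}(W'),$$
repeating some of them if $d>8m$. Then
$$F(S)=h(W)+h(W')+2\max\big(M(W),M(W')\big)\ge0 .$$

Consider subsets of a side in which exactly one index $l$ is selected and all other copies are empty. Such a subset has *type I* if $W_l$ is a branch; then $h=-1$ and $M=1$. It has *type II* if $W_l$ is a branch minus one agent and $G(W_l)-G_0+\zeta=0$; then $h=M=0$. Thus $F(S)=0$ whenever $W$ and $W'$ have the same type.

These zeros separate $N$. Every agent lies in one subset of type I and outside another, which handles agents on different sides. For two agents on the same side, we need a subset of either type that contains a prescribed one of them and omits the other.

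- For two tree agents, take a branch through the first and delete the second if necessary.
- For selectors $l<l'$, select only $l$. Then $s_l\ne s_{l'}$, and both orientations are available.
- In all other cases use type I. Whichever copy is selected, the branch, the switch and the overall sign of the selectors can be chosen independently.

Finally, we can take $\Delta=8B=648U$. At $S=\emptyset$ and at $S=N$, one of $W,W'$ is a whole side and the other is empty. So every assigned function is at least $4mLU-2(H_0+1)-6B\ge(4mL-488)U$ there. Lemma 13 concludes the proof. ∎

*Proof of Theorem 5.* The upper bound is Proposition 12 with $\kappa=d$. If $d'<10^4$, the lower bound follows from Example 1 and Proposition 16 with $K=2$.

Otherwise, put $m=\lfloor d'/10^4\rfloor$, and let $L$ be the largest integer with $164\,m\,40^L\le n$. Then $L\ge1$ and $L+1>\log_{40}(2n/d')$, so $mL=\Omega(d'\ln(2n/d'))$. Since $L\,20^L\le40^L$, Proposition 17 applies. With Example 1 it gives
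$$A_{\rm ker}(n,\nu)\ge\max\Big(\frac18,\frac{4mL-488}{648}\Big)=\Omega(mL).\qquad∎$$

## 6 Conclusion

For convex games without ambiguity, the prenucleolus, the kernel and the three bargaining sets all lie in the ex-ante core. As soon as the common prior is not a probability distribution, they behave in five different ways, and we have found the order of the worst case for each. In particular, the restriction on counterblocking introduced in [10] is not needed for exact coincidence, but it reduces the amplification from infinite to $\Theta(2^n)$.

Two questions on the kernel remain open. For a general belief function, our upper bound depends on the number $\kappa$ of extreme priors, which may be as large as $d!$. We do not know whether $\kappa$ can be replaced by a polynomial in $d$. Also, the constant in our lower bound tends to zero as $\nu$ approaches a probability distribution, and we do not know whether this is unavoidable.

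## References

1. R. M. Anderson, W. Trockel, L. Zhou. Nonconvergence of the Mas-Colell and Zhou bargaining sets. *Econometrica* 65 (1997).
2. Y. Apartsin, R. Holzman. The core and the bargaining set in glove-market games. *Int. J. Game Theory* 32 (2003).
3. M. Davis, M. Maschler. The kernel of a cooperative game. *Naval Res. Logist. Quart.* 12 (1965).
4. M. Davis, M. Maschler. Existence of stable payoff configurations for cooperative games. In *Essays in Mathematical Economics in Honor of Oskar Morgenstern*, Princeton University Press, 1967.
5. A. Mas-Colell. An equivalence theorem for a bargaining set. *J. Math. Econ.* 18 (1989).
6. B. Dutta, D. Ray. A concept of egalitarianism under participation constraints. *Econometrica* 57 (1989).
7. B. Dutta, D. Ray, K. Sengupta, R. Vohra. A consistent bargaining set. *J. Econ. Theory* 49 (1989).
8. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5 (1980).
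9. M. Grabisch, S. Lorenzini. Cooperative games with uncertainty: a survey. arXiv:2603.00211 (2026).
10. M. Grabisch, S. Lorenzini. Properties of the core and other solution concepts of Bel coalitional games in the ex-ante scenario. arXiv:2602.04817 (2026).
11. S. Ieong, Y. Shoham. Bayesian coalitional games. *Proc. AAAI* (2008).
12. J. M. Izquierdo, C. Rafels. A characterization of convex TU games by means of the Mas-Colell bargaining set (à la Shimomura). *Int. J. Game Theory* 41 (2012).
13. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.
14. M. Maschler. An advantage of the bargaining set over the core. *J. Econ. Theory* 13 (1976).
15. M. Maschler, B. Peleg, L. S. Shapley. The kernel and bargaining set for convex games. *Int. J. Game Theory* 1 (1972).
16. D. Schmeidler. Integral representation without additivity. *Proc. Amer. Math. Soc.* 97 (1986).
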